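# Robust Principal Component Analysis at the Counting Bound: Exact Recovery of Corrupted Low-Rank Matrices by Minimizing Rank and Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

An $m\times m$ matrix of rank $r$ has $m^2-(m-r)^2$ degrees of freedom, so no method can correct more than $(m-r)^2$ arbitrary real errors in it. This paper shows that the bound is attained. For $20\log m\le r\le\rho_r m$, with any fixed $\rho_r<1$, a generic matrix is exactly recovered from $(m-r)^2-\log m$ errors at unknown random positions. The errors may have any signs and sizes that are independent of the matrix. The proof also gives the exact threshold for matrix completion: with high probability, $r(2m-r)$ random entries leave finitely many completions, and one entry fewer leaves infinitely many. Finally, we prove the conjecture of Wright et al. that, in their model with arbitrary singular values and error magnitudes, the true decomposition minimizes rank plus a multiple of the $\ell^0$-norm. This holds for every error probability below $2/3$ and fails above it.

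## 1 Introduction

Robust principal component analysis asks for a low-rank matrix $A_0$, given a copy $D=A_0+E_0$ in which some unknown entries are wrong. Wright et al. [1] began from an ideal decoder, which minimizes a weighted sum of the rank and the number of errors. They then studied its convex relaxation, as has most later work [2, 3, 4, 5]. Whether the ideal decoder itself succeeds was left as a conjecture [1, footnote 4].

Behind this conjecture lies a more basic question: how many errors can a low-rank matrix withstand? Counting parameters gives the upper bound $(m-r)^2$. It is not clear that this can be approached, even when the positions of the errors are known. Entries are highly structured measurements, and many sets of the right size do not determine the matrix.

We show that the count is correct up to an additive logarithm:

> With high probability, a generic matrix of rank $r$ is exactly recovered from $(m-r)^2-\log m$ randomly placed errors. No method recovers it from $(m-r)^2+1$ errors with continuously distributed values.

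At rank $\rho_r m$ and error fraction $\rho_s$, the boundary of recoverability is therefore the parabola $\rho_s=(1-\rho_r)^2$. The transition observed in [1] for the convex program lies near $\rho_r+\rho_s=0.35$. At rank $0.05m$, these allow about $90\%$ and $30\%$ errors, respectively. Our decoder is not efficient. The result gives the limit against which efficient decoders should be measured.

The main step is a threshold for matrix completion with no error term:

> With high probability, a generic matrix of rank $r$ is determined up to finitely many choices by exactly $r(2m-r)$ random entries.

**Organization of this paper.** Section 2 states the results and compares them with earlier work. Section 3 reduces error correction to completion. Section 4 proves a completion result with some slack, and Section 5 removes the slack. Section 6 proves the conjecture of [1], and Section 7 discusses what remains open.

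## 2 Problem Setting and Main Results

Logarithms are natural, and "with high probability" means with probability tending to one as $m\to\infty$.

**Problem 2.1** (Robust PCA). *Recover a real $m\times m$ matrix $A_0$ of rank $r$ from $D=A_0+E_0$, when neither the support nor the values of $E_0$ are known.*

The ideal program of [1] and its relaxation are

$$\min_{A,E}\ \operatorname{rank}(A)+\gamma\|E\|_0\quad\text{subj}\quad A+E=D,\tag{1}$$

$$\min_{A,E}\ \|A\|_*+\lambda\|E\|_1\quad\text{subj}\quad A+E=D.\tag{2}$$

When the rank is known, the natural form of (1) is

$$\min_{A,E}\ \|E\|_0\quad\text{subj}\quad A+E=D,\quad\operatorname{rank}(A)\le r.\tag{3}$$

**Definition 2.2** (Generic model). *The matrix $A_0$ follows the **generic model of rank** $r$ if it has a density on the manifold of real $m\times m$ matrices of rank $r$.*

The product of two Gaussian factors, used in the simulations of [1], is an example. No incoherence is required.

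**Definition 2.3** (Oblivious errors). *The matrix $E_0$ consists of $k$ **oblivious errors** if it is independent of $A_0$ and its support is a uniformly random set of $k$ entries. Its nonzero values are arbitrary. The errors are **continuous** if, given the support, these values have a joint density.*

**Theorem 2.4** (Recovery at the counting bound). *Fix $\rho_r<1$. Let $A_0$ follow the generic model of rank $r$, where $20\log m\le r\le\rho_r m$, and let $E_0$ consist of $k$ oblivious errors.*

*(a) If $k\le(m-r)^2-\log m$, then with high probability $(A_0,E_0)$ is the unique minimizer of (3). If the errors are continuous, it is also the unique minimizer of (1) with $\gamma=1/(2(m-r))$.*

*(b) If $k>(m-r)^2$ and the errors are continuous, then every estimator returns $A_0$ with probability zero, even if it is told the support of $E_0$.*

**Theorem 2.5** (Completion at the counting bound). *Let $A_0$ and $r$ be as above, and observe $A_0$ on an independent, uniformly random set of $N$ entries. Consider its completions of rank at most $r$.*

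*(a) If $N<r(2m-r)$, there are almost surely infinitely many.*

*(b) If $N\ge r(2m-r)$, there are finitely many with high probability.*

*(c) If $N\ge r(2m-r)+\log m$, then $A_0$ is the only one with high probability.*

The lower bound on the rank is needed up to its constant. If $r\le\frac14\log m$, a random set of $r(2m-r)$ entries misses an entire row with high probability.

The conjecture of [1] concerns a different model. The left and right singular vectors of $A_0$ are independent and Haar distributed. Independently of them, the entries of $\operatorname{sign}(E_0)$ are i.i.d., equal to $0$ with probability $1-\rho_s$ and to each of $\pm1$ with probability $\rho_s/2$. The singular values and error magnitudes are arbitrary.

**Theorem 2.6** (Arbitrary magnitudes). *In this model, for every $\rho_s<2/3$ there are $c_0,c_1>0$ with the following property. Let $1\le r\le c_0m/\log m$ and $\gamma=c_1/(m\log m)$. With high probability, $(A_0,E_0)$ is the unique minimizer of (1), simultaneously for all choices of nonzero singular values and error magnitudes.*

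*If $\rho_s>2/3$, then with high probability there are magnitudes for which $(A_0,E_0)$ minimizes (1) for no $\gamma>0$.*

The relaxation (2) succeeds for every fixed $\rho_s<1$ when $r\le m/\operatorname{polylog}(m)$ [4, 5]. So for such ranks, suitably tuned programs (1) and (2) have the same solution below $2/3$. Above $2/3$, the relaxation can be right while the ideal program is wrong.

**Relationship to existing work.** For incoherence $\mu$ and random error signs, Chen et al. [5] prove recovery by (2) when $(1-\rho_s)^2m\ge C\mu r\log^6m$. Theorem 2.4 needs a clean fraction of only about $2r/m$, and no random signs. The number $(m-r)^2$ is also Valiant's count of the changes needed to bring a generic full-rank matrix down to rank $r$ [6].

For completion, nuclear norm minimization succeeds from $O(\mu rm\log m)$ entries [7, 8], which is optimal for worst-case incoherent matrices. Generic completion was connected to rigidity theory in [9, 10, 11]. Pimentel-Alarcón, Boston and Nowak [12] show that $O(\max(r,\log m))$ entries per column suffice, but need at least $r(m-r)$ columns.

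For the analogous problem of Euclidean rigidity of a random graph on $n$ vertices, the threshold in fixed dimension is known [13]. Krivelevich, Lew and Michaeli [14] conjectured that the edge count is asymptotically the only obstruction in high dimension. Peled and Peleg [15] proved this, up to a factor $1+o(1)$, in dimension $o(\sqrt n)$. Theorem 2.5(b) is exact and reaches proportional rank. We know of no earlier result of this precision for random entries.

Several tools are borrowed. Lemma 3.2 is Connelly's stress argument [16], and Lemma 3.3 is an analogue of a theorem of Jordán [17]. Section 4 uses splitting and stationarity arguments from the theory of secant varieties [18, 19], and closure and partition arguments in the spirit of [13, 14, 15]. The first step of Section 5 follows the pattern of Komlós's argument for singularity of random matrices [20]. The new ingredients are the reduction in Proposition 3.4, the uniform statement in Proposition 4.1, and the two exchange arguments that turn it into sharp thresholds.

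We also use **Warren's bound**, in the form given in [21]: $n$ real polynomials of degree at most $\Delta$ in $v\le n$ variables have at most $(8e\Delta n/v)^v$ sign patterns in $\{-,0,+\}^n$.

## 3 From Errors to Erasures

Put $s=m-r$ and $d=r(2m-r)=m^2-s^2$. Write $A_0=XY^*$, where $X,Y\in\mathbb R^{m\times r}$ have rows $x_i,y_j$. The tangent space to the rank-$r$ matrices at $A_0$ is

$$T=T(X,Y)=\{XQ^*+PY^*:\ P,Q\in\mathbb R^{m\times r}\},\qquad\dim T=d.$$

A property is *generic* if it fails only inside a proper algebraic subset. For each $m$ we use finitely many generic properties, and we assume that $X,Y$ have them all. In particular, any $r$ rows of $X$ or of $Y$ are independent.

Let $\pi_F$ denote restriction to a set $F$ of entries. We use the following terms.

- $F$ is **$r$-rigid**, or simply rigid, if for generic $X,Y$ no nonzero element of $T$ vanishes on $F$. This says that some minor is nonzero, so it suffices to check it for one pair $X,Y$ of full column rank. The definition also applies to rectangular matrices.
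- $F$ is **redundantly rigid** if it remains rigid after any one entry is removed.
- $F$ **determines** $A_0$ if no other matrix of rank at most $r$ agrees with $A_0$ on $F$.
- A **stress** of $F$ is a matrix supported on $F$ and orthogonal to $T$.

The stresses form a space $S(F)$ with

$$\dim S(F)=|F|-\dim\pi_FT\ \ge\ |F|-d,\tag{4}$$

and equality holds exactly when $F$ is rigid. Hence every entry of a redundantly rigid set lies in the support of a stress.

Let $\mathcal M$ be the irreducible variety of complex matrices of rank at most $r$, and let $Z_F$ be the Zariski closure of $\pi_F\mathcal M$. By generic smoothness, the tangent space of $Z_F$ at $\pi_FA_0$ is the complexification of $\pi_FT$. If $F$ is rigid, then $\dim Z_F=d$, so a generic $A_0$ has finitely many completions from $F$.

The first lemma is classical.

**Lemma 3.1.** *If $L$ has maximal rank in a linear space of linear maps, then $L'(\ker L)\subseteq\operatorname{im}L$ for every $L'$ in that space.*

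*Proof.* Choose bases in which $L=\operatorname{diag}(I_h,0)$. If the lower right block of $L'$ had a nonzero entry, some minor of order $h+1$ of $L+tL'$ would have a nonzero term linear in $t$. ∎

**Lemma 3.2.** *If $\operatorname{rank}A\le r$ and $\pi_FA=\pi_FA_0$, then $A^*\omega=0$ and $\omega A^*=0$ for all $\omega\in S(F)$.*

*Proof.* For every $G$, the lines $\pi_F(A+tAG)$ and $\pi_F(A+tGA)$ lie in $Z_F$ and pass through $\pi_FA_0$. So $\langle\omega,AG\rangle=\langle\omega,GA\rangle=0$. ∎

**Lemma 3.3.** *An $(r+1)$-rigid set $F$ is redundantly $r$-rigid and determines $A_0$.*

*Proof.* Append generic columns $x,y$ to $X,Y$, obtaining $X^+,Y^+$. Then $\pi_F$ is injective on $T^+=T(X^+,Y^+)\supseteq T$.

Suppose $F\setminus\{e\}$ is not $r$-rigid. Up to scale, $T^+$ contains just one nonzero $M$ that vanishes on this set. For generic $\xi,\zeta\in\mathbb R^m$, the spaces $\operatorname{col}X^+\cap\xi^\perp$ and $\operatorname{col}Y^+\cap\zeta^\perp$ have dimension $r$. The tangent space they define lies in $T^+$ and has a nonzero element vanishing on $F\setminus\{e\}$, so it contains $M$. Thus $\xi^*M\zeta=0$ for generic $\xi,\zeta$, which contradicts $M\ne0$.

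Next let $A$ be a completion, and let $w$ be one of its columns. By Lemma 3.2, $wy^*$ is orthogonal to $S(F)$, so it agrees on $F$ with an element of $T$. Since $wy^*\in T^+$, injectivity gives $wy^*\in T$. As $y\notin\operatorname{col}Y$, this forces $w\in\operatorname{col}X$. Therefore $A-A_0$ lies in $T$ and vanishes on $F$, so it is zero. ∎

The next result shows that not knowing the positions of oblivious errors costs almost nothing.

**Proposition 3.4.** *Fix a matrix $E_0$ whose set of zeros $\Gamma$ is redundantly rigid. For almost every $A_0$, if $\Gamma$ determines $A_0$, then $(A_0,E_0)$ is the unique minimizer of (3).*

*Proof.* For each $F$, the set $\{B\in\mathcal M:\pi_F(B+E_0)\in Z_F\}$ is algebraic. We may assume that it contains $A_0$ only when it is all of $\mathcal M$.

Let $A$ have rank at most $r$ and agree with $D$ on a set $F$ with $|F|\ge|\Gamma|$. Then $\pi_F(A_0+E_0)\in Z_F$, so $Z_F+\pi_FE_0\subseteq Z_F$. Iterating gives $Z_F+t\pi_FE_0\subseteq Z_F$ for all positive integers $t$, and hence for all complex $t$.

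The vectors $v$ with $Z_F+\mathbb Cv\subseteq Z_F$ form a linear space. Like $Z_F$, it is invariant under rescaling rows and columns. Doubling one row of $v$ and subtracting $v$ isolates that row, and the same operation on a column isolates one entry. So this space contains the coordinate vector of every entry of $F\setminus\Gamma$. These vectors are tangent to $Z_F$ at $\pi_FA_0$. Every stress of $F$ therefore vanishes outside $\Gamma$:

$$S(F)=S(F\cap\Gamma)\subseteq S(\Gamma).$$

By (4), $\dim S(F)\ge|\Gamma|-d=\dim S(\Gamma)$, so these spaces coincide. Every entry of $\Gamma$ lies in the support of a stress, so $\Gamma\subseteq F$. Hence $A=A_0$. ∎

## 4 Rigidity with Slack

A random set of nearly critical size becomes rigid when it is enlarged by a fixed fraction of the remaining entries. It is essential below that the added entries may be chosen adversarially.

**Proposition 4.1.** *Fix $\delta>0$ and $\rho_r<1$, and let $20\log m\le r\le\rho_rm$. Let $\Gamma$ contain each entry independently with probability $p\le d/m^2$, where $p=(1-o(1))d/m^2$. With high probability, every $F\supseteq\Gamma$ with $|F^c|\le(1-\delta)s^2$ is $r$-rigid.*

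We may assume $\delta\le1-\rho_r$. The proof splits at $r=m/\log^2m$.

### 4.1 Large rank

Let $u_i,v_j\in\mathbb R^s$ be the rows of matrices whose columns span $(\operatorname{col}X)^\perp$ and $(\operatorname{col}Y)^\perp$. Then $T$ is the kernel of $M\mapsto\sum M_{ij}\,u_i\otimes v_j$. So $F$ is rigid if, for some choice of vectors in $\mathbb R^s$, the tensors $u_i\otimes v_j$ with $(i,j)\in F^c$ are independent.

We will divide the columns into small groups and treat each group with the following lemma.

**Lemma 4.2.** *Let $q\le s$, and let $V_1,\dots,V_m$ be subspaces of $\mathbb R^q$ such that*

$$\sum_i\dim(V_i\cap W)\le(s-q)\dim W\quad\text{for every subspace }W\subseteq\mathbb R^q.\tag{5}$$

*Then the sum $\sum_iu_i\otimes V_i$ is direct for generic $u_1,\dots,u_m\in\mathbb R^s$.*

*Proof.* For $g\in\mathbb R^m$, define $L_g:\bigoplus_iV_i\to\mathbb R^q$ by $L_gz=\sum_ig(i)z_i$. Take generic $g_1,g_2,\dots$ and put

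$$K_t=\bigcap_{l\le t}\ker L_{g_l},\qquad\Delta_t=\dim L_{g_{t+1}}K_t.$$

We must show that $K_s=0$. The sequence $\Delta_t$ is nonincreasing, is at most $q$, and vanishes only if $K_t=0$. So if $K_s\ne0$, there is $t\ge s-q$ with $\Delta_t=\Delta_{t+1}=w\ge1$.

The space $L_{g_{t+2}}K_{t+1}$ lies in $L_{g_{t+2}}K_t$. By Lemma 3.1 it also lies in $L_{g_{t+1}}K_t$. All three spaces have dimension $w$, so they equal one space $W$, which does not depend on $g_{t+2}$.

Varying $g_{t+2}$ shows that $W$ is the span of all components $z_i$ of elements of $K_t$. It is also the corresponding span for $K_{t+1}$. The first description does not involve $g_{t+1}$, and the second is symmetric in $g_1,\dots,g_{t+1}$. So $W$ is the same for all generic choices of the $g_l$.

Put $\mathcal V=\bigoplus_i(V_i\cap W)$. Then $K_t\subseteq\mathcal V$, and $L_{g_{t+1}}$ maps $K_t$ onto $W$. By symmetry among the indices, the map

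$$(L_{g_1},\dots,L_{g_{t+1}}):\mathcal V\to W^{t+1}$$

is onto. Thus $\dim\mathcal V\ge(t+1)w>(s-q)w$, contradicting (5). ∎

To verify (5), fix vectors $(v_j)_{j\in J}$ in $\mathbb R^q$, with $|J|=n\ge q$, any $q$ of which are independent. For a subspace $W$ of dimension $w$ and a set $I\subseteq J$, let

$$\nu_W(I)=\dim\Big\{c\in\mathbb R^I:\ \sum_{j\in I}c_jv_j\in W\Big\}.$$

Call $I$ *spanning* if $W$ and $(v_j)_{j\in I}$ together span $\mathbb R^q$. In that case $\nu_W(I)=|I|-q+w$. Let $\nu'_W(I)$ be $0$ if $I$ is spanning, and $\nu_W(I)$ otherwise.

**Lemma 4.3.** *If $I$ contains each element of $J$ independently with probability $\rho$, then $\nu'_W(I)$ is stochastically dominated by $\operatorname{Bin}(w,\rho)$.*

*Proof.* Order $J$ at random, and let $I$ be an initial segment of independent length $\operatorname{Bin}(n,\rho)$. Suppose the first $t$ elements are not spanning and have $\nu_W=\nu$. Let $\bar I$ consist of all $j$ for which $v_j$ lies in the span of $W$ and these $t$ vectors.

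Then $|\bar I|<q$, so its vectors are independent, and

$$\nu+|\bar I|-t=\nu_W(\bar I)\le w.$$

The next element therefore increases $\nu_W$, by one, with probability at most $(w-\nu)/(n-t)$. This is the probability of drawing a marked ball from an urn of $n$ balls with $w$ marked, after $t$ draws of which $\nu$ were marked. Couple the two processes so that $\nu_W$ is at most the number of marked draws as long as the set is not spanning. The number of marked draws in the initial segment is $\operatorname{Bin}(w,\rho)$. ∎

**Proof of Proposition 4.1 for $r\ge m/\log^2m$.** Put $\theta=r/m$, $\sigma=1-\theta$ and $\rho=1-p=\sigma^2+o(\theta)$. Let $\Omega_i$ be the set of $j$ with $(i,j)\notin\Gamma$. Let $n_0=\lfloor m^{1/8}\rfloor$. For every set $J$ of $n\in\{n_0,n_0+1\}$ columns, put $q=\lfloor\sigma n\rfloor$ and fix vectors $(v_j)_{j\in J}$ as above.

For a subspace $W$ with $1\le w\le(1-\delta/4)q$, define

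$$\psi_W(I)=\max\{\nu_W'(I),\ w-(1-\delta/8)\theta q\}\in[0,w].$$

Both $\rho w$ and the second term of the maximum are at most $(\sigma-\delta\theta/8)w$. If $w\le\theta q/2$, the second term is negative, and Lemma 4.3 gives $\mathbb E\psi_W\le\rho w$. Otherwise it gives $\mathbb E\psi_W\le(\sigma-\delta\theta/8)w+\sqrt w$, where $\sqrt w=o(\theta w)$. In both cases $\mathbb E\psi_W\le(\sigma-\delta\theta/9)w$.

By Hoeffding's inequality,

$$\sum_i\psi_W(\Omega_i\cap J)\le(s-\delta r/10)w\le(s-q)w\tag{6}$$

except with probability $\exp(-c\delta^2m/\log^4m)$.

The function $\psi_W$ is determined by $w$ and by which maximal minors of the vectors $v_j$ modulo $W$ vanish. By Warren's bound there are $e^{O(n^3)}$ such functions. There are at most $m^n$ sets $J$ of size $n$. So with high probability (6) holds for all these $J$ and $W$. With high probability we also have $|\Omega_i|\le\rho m+m^{2/3}$ for every $i$. Assume both events.

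Now let $F$ be as in the proposition, and partition the columns at random into groups of size $n_0$ or $n_0+1$. By Hoeffding's inequality for sampling without replacement, there is a partition in which every group $J$ satisfies

$$|\Omega_i\cap J|\le\rho n+n^{2/3}\le q-(1-\delta/8)\theta q\quad\text{for all }i,\tag{7}$$

$$|F^c\cap([m]\times J)|\le(1-\delta)s^2n/m+mn^{2/3}\le(1-\delta/2)sq.\tag{8}$$

Fix a group. Let $V_i$ be spanned by the $v_j$ with $j\in J$ and $(i,j)\in F^c$. By (7), these vectors form a basis of $V_i$.

If $1\le w\le(1-\delta/4)q$, then (7) gives

$$\dim(V_i\cap W)\le\nu_W(\Omega_i\cap J)\le\psi_W(\Omega_i\cap J),$$

so (6) implies (5). For larger $w$, (5) follows from (8), because $q=o(s)$.

By Lemma 4.2, for generic $u_i$ the tensors belonging to each group are independent. The dimensions $q$ of the groups sum to at most $s$. Placing their spaces $\mathbb R^q$ in disjoint coordinate blocks of $\mathbb R^s$ makes all the tensors independent. ∎

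### 4.2 Small rank

A *line* is a row or a column. A set of lines *spans* an entry if it contains both its row and its column. The next lemma holds throughout the range of ranks in Proposition 4.1.

**Lemma 4.4.** *Suppose that, for every $j$, a random set contains any $j$ given entries with probability at most $(2r/m)^j$. With high probability, no set of $b$ lines with $1\le b\le m/100$ spans $rb/4$ or more of its entries.*

*Proof.* A set of $b$ lines spans at most $b^2/4$ positions. The failure probability is therefore at most

$$\sum_{b\le m/100}\Big(\frac{2em}{b}\Big)^b\Big(\frac{2eb}{m}\Big)^{rb/4}\le\sum_{b\ge1}\big(30\cdot0.06^{\,r/4-1}\big)^b=o(1).\qquad∎$$

**Lemma 4.5.** *Let $M\in T$.*

*(a) Suppose $M$ vanishes on $I\times J$, with $|I|,|J|\ge r$. Then any row with $r$ zeros in $J$ vanishes on all of $J$. The same holds for columns.*

*(b) For every $\eta>0$ there is $\alpha(\eta)>0$ such that the following holds for large $m$ and $r\le m/\log^2m$. Every submatrix of $M$ with at least $\eta m^2$ zeros contains a zero block with both sides at least $\alpha(\eta)m$.*

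*Proof.* (a) Express $x_i$ as a combination of the $x_{i'}$ with $i'\in I$, and subtract the same combination of rows from row $i$ of $M$. This shows that on $J$ the row has the form $j\mapsto\langle z,y_j\rangle$. Any $r$ zeros force $z=0$.

(b) View the zeros as a bipartite graph. By Szemerédi's regularity lemma [22], it contains an $(\eta/10)$-regular pair of linear size and density at least $\eta/2$. Delete the vertices of relative degree below $0.4\eta$, and call the remaining sides $I$ and $J$. By regularity there is $\beta=\beta(\eta)>0$ such that every $i\in I$ and $j\in J$ are joined by at least $\beta m^2$ walks $i,j',i',j$ inside $I\times J$.

Give each line an independent uniform color $c(\cdot)\in[r]$. For given $i,j$, at least $\beta m/2$ choices of $j'$ each admit at least $\beta m/2$ choices of $i'$. So there is a walk with $c(j')=c(j)$ and $c(i')=c(i)$, except with probability $2e^{-\beta m/(3r)}=o(m^{-2})$. Fix a coloring that has such walks for all pairs and uses every color on both sides.

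Consider the special configuration $x_i=e_{c(i)}$, $y_j=e_{c(j)}$. Every element $B$ of its tangent space has $B_{ij}=Q_{j,c(i)}+P_{i,c(j)}$. Along the walks above,

$$B_{ij}=B_{ij'}-B_{i'j'}+B_{i'j}.$$

So the graph is rigid in $I\times J$. The submatrix $M_{IJ}$ lies in the tangent space of the generic configuration and vanishes on the graph. Hence $M_{IJ}=0$. ∎

**Proof of Proposition 4.1 for $r\le m/\log^2m$.** Here $p=(2-o(1))r/m$. By Chernoff's bound, every line contains at least $3r/2$ entries of $\Gamma$, except with probability $2me^{-r/17}=o(1)$. Assume this and the conclusion of Lemma 4.4.

Suppose that a nonzero $M\in T$ vanishes on $\Gamma$ and has at least $\delta m^2$ zeros. It suffices to show that this is unlikely. Put $\alpha=\alpha(\delta)$, and choose a maximal zero block with sides $a_1m,b_1m\ge\alpha m$.

The set $\mathcal B$ of lines outside this block is nonempty. By maximality and Lemma 4.5(a), each of them has fewer than $r$ zeros in the lines of the block. So $\mathcal B$ spans at least $r|\mathcal B|/4$ entries of $\Gamma$. Lemma 4.4 gives

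$$2-a_1-b_1>1/100.\tag{9}$$

Let $\eta>0$ be a small constant depending on $\alpha$. Remove the lines of the first block. As long as the remaining submatrix has at least $\eta m^2$ zeros, remove the lines of a zero block that is maximal in it and has sides $a_lm,b_lm\ge\alpha(\eta)m$. This produces at most $h=h(\delta,\eta)$ blocks.

Let $O$ be the set of entries outside all the blocks. By Lemma 4.5(a), $M$ has at most $\eta m^2+2hrm\le2\eta m^2$ zeros in $O$.

Now fix any family of at most $h$ blocks on disjoint lines, with sides at least $r$, that satisfies $a_1,b_1\ge\alpha$ and (9). We bound the probability that it arises in this way.

For one block $I\times J$, the solutions of $X_IQ_J^*+P_IY_J^*=0$ form a space of dimension $r^2$. So the elements of $T$ that vanish on all the blocks form a space of dimension at most

$$R=rm\Big(2-\sum_l(a_l+b_l)\Big)+hr^2.$$

Since $|O|=m^2(1-\sum_la_lb_l)$, (9) gives

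$$p|O|-R=rm\sum_l\big[a_l(1-b_l)+b_l(1-a_l)\big]-o(rm)\ge\Big(\frac{\alpha}{100}-o(1)\Big)rm.$$

In particular $|O|-3rm\ge\alpha m^2/300$. Moreover, except with probability $e^{-c(\alpha)rm}$,

$$R+\alpha rm/200\le|\Gamma\cap O|\le3rm.$$

Condition on this cardinality, and reveal $\Gamma\cap O$ in random order. Call an entry *forced* if it is a zero of every element of $T$ that vanishes on the blocks and on the entries revealed so far. Call a step *wasted* if it reveals a forced entry at a time when at most $2\eta m^2$ entries of $O$ are forced. Each step is wasted with conditional probability at most $600\eta/\alpha$.

If the family arises from $M$, every forced entry is a zero of $M$. At most $R$ steps reveal an unforced entry, since each such step lowers the dimension. So at least $\alpha rm/200$ steps are wasted. This has probability at most

$$2^{3rm}(600\eta/\alpha)^{\alpha rm/200}\le e^{-rm}$$

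when $\eta$ is small enough. There are at most $(h+1)^{2m}$ families, and $r\to\infty$. A union bound completes the proof. ∎

## 5 Removing the Slack

Fix a generic $A_0$. Order all entries at random as $e_1,e_2,\dots$, and put $\Gamma_t=\{e_1,\dots,e_t\}$ and $N_0=d+\lceil\log m\rceil$.

**Proposition 5.1.** *For $r$ as in Theorem 2.4, with high probability $\Gamma_d$ is rigid, and $\Gamma_{N_0}$ is redundantly rigid and determines $A_0$.*

*Proof.* Fix $0<\delta<1/50$. A Bernoulli set with $p=(d-d^{2/3})/m^2$ can be coupled to lie inside $\Gamma_{d-1}$ with high probability. Apply Proposition 4.1 to it with rank $r+1$ and parameter $\delta/2$. With high probability, every $F\supseteq\Gamma_{d-1}$ with $|F^c|\le(1-\delta)s^2$ is then $(r+1)$-rigid.

On this event, Lemma 3.3 shows that each of the following matrices has more than $(1-\delta)s^2$ nonzero entries:

- **(G1)** any nonzero $M\in T$ that vanishes on all but at most one entry of $\Gamma_{d-1}$;
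- **(G2)** any nonzero difference $A-A_0$ that vanishes on $\Gamma_{d-1}$, where $\operatorname{rank}A\le r$.

**Step 1: rigidity.** We estimate in two ways the probability of the event $\mathcal E$ that $e_d$ lies in the support of a stress of $\Gamma_d$.

Given $\Gamma_{d-1}$, choose a nonzero $M\in T$ that vanishes on it. On $\mathcal E$, this matrix also vanishes at $e_d$. There are $s^2+1$ choices for $e_d$, so (G1) gives $\mathbb P(\mathcal E)\le\delta+o(1)$.

Conversely, if $\Gamma_d$ is not rigid, it has a nonzero stress $\omega$. Since $X^*\omega=0$ and $\omega Y=0$, each nonzero line of $\omega$ has more than $r$ nonzero entries. On the event of Lemma 4.4 there are more than $m/100$ such lines. Hence $\|\omega\|_0\ge rm/200\ge d/400$. Given $\Gamma_d$, the entry $e_d$ is uniform in it. Therefore

$$\mathbb P(\Gamma_d\text{ is not rigid})\le400\,\mathbb P(\mathcal E)+o(1)\le400\delta+o(1).$$

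As $\delta$ is arbitrary, $\Gamma_d$ is rigid with high probability.

**Step 2: redundancy.** Suppose $\Gamma_d$ is rigid and (G1) holds. For each $e\in\Gamma_d$, the elements of $T$ that vanish on $\Gamma_d\setminus\{e\}$ are the multiples of one matrix. By (G1), the next $\lceil\log m\rceil$ entries are all zeros of that matrix with probability at most $(2\delta)^{\log m}\le m^{-3}$. A union bound over $e$ shows that $\Gamma_{N_0}$ is redundantly rigid with high probability.

**Step 3: uniqueness.** Let $\kappa(F)$ be the largest rank of a stress of $F$. Let $\mathcal E'$ be the event that $\Gamma_{N_0}$ is redundantly rigid and $\kappa(\Gamma_{N_0+1})>\kappa(\Gamma_{N_0})$. Again we estimate its probability in two ways.

First condition on $G=\Gamma_{N_0+1}$. Choose a minor $f$ of order $\kappa(G)$ that is not identically zero on $S(G)$. It is a polynomial of degree at most $m$.

Suppose that $\mathcal E'$ occurs when the last entry is $e$. Then $f$ vanishes on the hyperplane $S(G\setminus\{e\})$, so the linear form $\omega\mapsto\omega(e)$ divides $f$. Two such entries $e,e'$ give independent forms, by (4), because $G\setminus\{e,e'\}$ is rigid. There are therefore at most $m$ such entries, and

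$$\mathbb P(\mathcal E')\le m/d\le1/r.\tag{10}$$

Next condition on $e_1,\dots,e_{N_0}$. Suppose that (G2) holds and that $\Gamma_{N_0}$ is redundantly rigid, but that it admits a completion $A\ne A_0$. Let $e$ be any entry at which $A$ and $A_0$ differ. By rigidity, $\Gamma_{N_0}\cup\{e\}$ has a stress $\omega'$ with $\omega'(e)=1$. Then

$$\langle\omega',A\rangle=\langle\omega',A-A_0\rangle=(A-A_0)(e)\ne0.\tag{11}$$

Let $\omega$ have maximal rank in $S(\Gamma_{N_0})$. By Lemma 3.2, the row space of $A$ lies in $\ker\omega$, and its column space is orthogonal to $\operatorname{im}\omega$. If adding $e$ did not increase $\kappa$, Lemma 3.1 would give $\omega'(\ker\omega)\subseteq\operatorname{im}\omega$. Then $\langle\omega',A\rangle=0$, contrary to (11).

So every such $e$ increases $\kappa$. By (G2), the conditional probability of $\mathcal E'$ is at least $1-\delta$. Comparison with (10) shows that a second completion exists with probability at most $2/r+o(1)$. ∎

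**Proof of Theorem 2.5.** Parts (b) and (c) follow from Proposition 5.1, since its conclusions persist when entries are added. For (a), restriction to the observed entries is a map of constant rank less than $d$ near a generic $A_0$. Its fiber through $A_0$ has positive dimension. ∎

**Proof of Theorem 2.4.** Let $\Omega$ be the support of $E_0$.

(a) The set $\Omega^c$ is uniform and has at least $N_0$ entries. Since $A_0$ and $E_0$ are independent, Propositions 3.4 and 5.1 give the claim about (3).

Now suppose the errors are continuous, and condition on a support whose complement is rigid. Then $T\cap\mathbb R^\Omega=0$. So the sum map $(A,E)\mapsto A+E$ is almost everywhere an immersion of the $(d+k)$-dimensional manifold on which $(A_0,E_0)$ has a density. Hence $D$ almost surely avoids any given semialgebraic set of dimension below $d+k$.

The sums of a matrix of rank $\ell$ and a matrix supported on a set $\Omega'$ form a set of dimension at most $\ell(2m-\ell)+|\Omega'|$. Almost surely, then, every decomposition $D=A+E$ with $\operatorname{rank}A=\ell$ satisfies

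$$\|E\|_0-k\ge d-\ell(2m-\ell)=(\ell-r)^2-2s(\ell-r).$$

With $\gamma=1/(2s)$, its objective in (1) exceeds that of $(A_0,E_0)$ by at least $\gamma(\ell-r)^2$. Every minimizer thus has rank $r$, and the claim about (3) identifies it.

(b) Condition on $\Omega$. The sum map is injective on the set of pairs for which a given estimator succeeds. But $d+k>m^2$. So near almost every pair, the sum map is, in suitable coordinates, a projection with fibers of positive dimension. By Fubini's theorem, a measurable set on which it is injective has measure zero. ∎

## 6 Errors of Arbitrary Magnitude

We now prove Theorem 2.6.

**Failure above $2/3$.** Fix the singular values, and give each error the magnitude $|(A_0)_{ij}|$. The matrix $2A_0$ has rank $r$ and agrees with $D$ on a fraction $\rho_s/2+o(1)$ of the entries. For $\rho_s>2/3$, this exceeds the fraction $1-\rho_s+o(1)$ on which $A_0$ agrees with $D$.

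**Success below $2/3$.** Put $\beta=1-3\rho_s/2>0$ and $\varepsilon=\beta/1000$. Constants below depend only on $\beta$. Write $A_0=U\Sigma V^*$. For a matrix or submatrix $H$, define

$$\phi(H)=\sum_{H_{ij}\ne0}\Big(\mathbf 1\{(E_0)_{ij}=0\}-\mathbf 1\{\operatorname{sign}(E_0)_{ij}=\operatorname{sign}H_{ij}\}\Big).$$

Whatever the magnitudes, $\|E_0-H\|_0-\|E_0\|_0\ge\phi(H)$.

For a fixed sign pattern of $H$, the score $\phi(H)$ is a sum of $\|H\|_0$ independent variables in $[-1,1]$ with mean $\beta$. Hoeffding's inequality gives

$$\mathbb P\big(\phi(H)<\tfrac\beta2\|H\|_0-y\big)\le e^{-\beta y}\qquad(y>0).$$

So, for any fixed family of at most $e^L$ sign patterns, with probability at least $1-e^{-L}$ all of them satisfy

$$\phi(H)\ge\tfrac\beta2\|H\|_0-2L/\beta.\tag{12}$$

We need three facts. Each holds with high probability and involves only $U$, $V$ and $\operatorname{sign}(E_0)$.

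*Fact 1. Every $H$ of rank $1\le h\le m/2$ satisfies $\phi(H)\ge\frac\beta2\|H\|_0-Cmh\log(8em/h)$.*

The entries of $H$ are quadratic in $2mh$ variables. Apply Warren's bound and (12).

*Fact 2. There is $C'$ such that the following holds for $0\le t\le\gamma m^2$ and $n\ge\max(1,C't)$. Let $H$ be supported on $n$ rows, which lie in the sum of $\operatorname{col}V$ and some space of dimension at most $3t$. Then $\phi(H)\ge\frac\beta2\|H\|_0-\varepsilon nm$. The same holds for columns, with $U$ in place of $V$.*

Given $V$, the $nm$ entries are quadratic in $n(r+3t)+3tm\le(3/C'+o(1))nm$ variables. For large $C'$, Warren's bound gives at most $\exp(\varepsilon\beta nm/2)$ patterns, including the choice of rows. Apply (12) and sum the failure probabilities over $n$ and $t$.

*Fact 3. Let $|I|\ge0.9m$ and $h\le m/5$. The span of any $h$ vectors in $\mathbb R^I$, each with at most $m/100$ nonzero entries, meets $\operatorname{col}U_I$ in dimension at most $h/4$. The same holds for $V$.*

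The $r$-dimensional subspaces that meet some such span in dimension $u$ form a semialgebraic set of dimension at most

$$hm/100+uh+(r-u)(|I|-r).$$

The three terms count the vectors, the intersection, and the rest of the subspace. If $u>h/4$, this is less than the dimension $r(|I|-r)$ of the Grassmannian, on which $\operatorname{col}U_I$ is uniformly distributed.

Assume these facts. Let $A=A_0+H$ have rank $r+t$, and suppose that its objective in (1) is no larger than that of $A_0$. Then

$$t+\gamma\phi(H)\le0.\tag{13}$$

We show that $H=0$.

*The perturbation is sparse.* From (13), $t\le\gamma m^2=o(m)$, so $\operatorname{rank}H=o(m)$. Since $t\ge-r$, we also have $\phi(H)\le r/\gamma\le(c_0/c_1)m^2$. Take $c_0=c_1\beta\varepsilon/400$. Fact 1 then gives $\|H\|_0\le\varepsilon m^2/100$.

Call a line *heavy* if it has more than $m/100$ nonzero entries of $H$. There are $n\le\varepsilon m$ heavy rows and $n'\le\varepsilon m$ heavy columns. Let $I$ and $J$ be the other rows and columns.

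*The light block.* Write $H_{IJ}=PQ^*$, where $P$ and $Q$ have $h=\operatorname{rank}H_{IJ}$ columns. Then

$$A_{IJ}=[\,U_I\Sigma,\ P\,]\,[\,V_J,\ Q\,]^*.$$

By Fact 3, each factor has rank at least $r+3h/4$. Sylvester's inequality gives $\operatorname{rank}A_{IJ}\ge r+h/2$. Thus $t\ge0$ and $h\le2t$. By Fact 1, after enlarging $C$, we have $\phi(H_{IJ})\ge-Ctm\log m$.

*The heavy lines.* The row space of $A_{IJ}$ has dimension at least $r$ and lies in $\operatorname{col}V_J+\operatorname{col}Q$. The other rows of $A$, restricted to $J$, add at most $t$ dimensions. So the rows of $H$, restricted to $J$, lie in the sum of $\operatorname{col}V_J$ and a space of dimension at most $3t$.

Extend $H_{I^cJ}$ to all columns so that it has the form in Fact 2. This changes its score by at most $\varepsilon nm$. If $n\ge C't$, we obtain

$$\phi(H_{I^cJ})\ge\tfrac\beta2\big(\tfrac1{100}-\varepsilon\big)nm-2\varepsilon nm\ge2\varepsilon nm.$$

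Otherwise we use $\phi(H_{I^cJ})\ge-nm$. In either case $\phi(H_{I^cJ})\ge2\varepsilon nm-2C'tm$. The same bound holds for $H_{IJ^c}$, with $n'$ in place of $n$. Finally, $\phi(H_{I^cJ^c})\ge-nn'\ge-\varepsilon nm$.

*Conclusion.* Adding the four blocks gives

$$\phi(H)\ge\varepsilon m(n+n')-C''tm\log m.$$

Choose $c_1=1/(2C'')$. Then (13) implies $t/2+\gamma\varepsilon m(n+n')\le0$. So $t=n=n'=0$. It follows that $h=0$, and hence $H=0$. ∎

## 7 Discussion and Future Work

For generic matrices of at least logarithmic rank and random positions, counting parameters gives the limit of both matrix completion and robust PCA. When the errors are oblivious, not knowing their positions costs at most about $\log m$ entries.

Three questions remain. First, we have not decided whether the term $\log m$ in Theorems 2.4(a) and 2.5(c) can be replaced by $1$. By Step 3 of Section 5, it would suffice to show that $\Gamma_{d+1}$ is redundantly rigid with high probability. Second, Theorem 2.6 covers the ranks considered in [1], and its boundary at proportional rank is unknown. Third, we give no efficient algorithm at the counting bound. It would be valuable to know how much of the region $\rho_s<(1-\rho_r)^2$ can be reached in polynomial time.

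## References

[1] J. Wright, Y. Peng, Y. Ma, A. Ganesh, and S. Rao. Robust principal component analysis: Exact recovery of corrupted low-rank matrices by convex optimization. In *NIPS*, 2009.

[2] E. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *Journal of the ACM*, 2011.

[3] V. Chandrasekaran, S. Sanghavi, P. Parrilo, and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, 2011.

[4] A. Ganesh, J. Wright, X. Li, E. Candès, and Y. Ma. Dense error correction for low-rank matrices via principal component pursuit. arXiv:1001.2362, 2010.

[5] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis. Low-rank matrix recovery from errors and erasures. *IEEE Transactions on Information Theory*, 2013.

[6] L. Valiant. Graph-theoretic arguments in low-level complexity. In *MFCS*, 1977.

[7] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

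[8] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

[9] A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM Journal on Matrix Analysis and Applications*, 2010.

[10] F. Király, L. Theran, and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *JMLR*, 2015.

[11] G. Kalai, E. Nevo, and I. Novik. Bipartite rigidity. *Transactions of the AMS*, 2016.

[12] D. Pimentel-Alarcón, N. Boston, and R. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE Journal of Selected Topics in Signal Processing*, 2016.

[13] A. Lew, E. Nevo, Y. Peled, and O. Raz. Sharp threshold for rigidity of random graphs. *Bulletin of the London Mathematical Society*, 2023.

[14] M. Krivelevich, A. Lew, and P. Michaeli. Rigid partitions: From high connectivity to random graphs. Preprint, 2023.

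[15] Y. Peled and N. Peleg. On the rigidity of random graphs in high-dimensional spaces. Preprint, 2024.

[16] R. Connelly. Generic global rigidity. *Discrete & Computational Geometry*, 2005.

[17] T. Jordán. Extremal problems and results in combinatorial rigidity. In *Hungarian-Japanese Symposium on Discrete Mathematics and Its Applications*, 2017.

[18] H. Abo, G. Ottaviani, and C. Peterson. Induction for secant varieties of Segre varieties. *Transactions of the AMS*, 2009.

[19] A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. Preprint, 2023.

[20] J. Komlós. On the determinant of (0,1) matrices. *Studia Scientiarum Mathematicarum Hungarica*, 1967.

[21] N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*, 1995.

[22] E. Szemerédi. Regular partitions of graphs. In *Problèmes Combinatoires et Théorie des Graphes*, 1978.
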